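\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathfrak G}
\newcommand{\HG}{\mathfrak H}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}

\title{Sparsest Cores of Generic Low-Rank Tensors:\\ Thresholds for Group Orbit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how sparse a low-rank tensor can be made by changing the basis of each mode. This is the group orbit optimization (GOO) problem of Zhou, Zhang and Feng for special linear groups and the $\ell_0$ cost. For a generic sum of $R$ complex rank-one tensors of size $n\times n\times n$, with $R\ge n\ge4$, we find two thresholds. The sparsest core has exactly $R+3(n-1)(R-n)$ nonzero entries when $R\le 3n/2$, and $\Theta(n^2\min\{n,2R-3n\})$ when $R>3n/2$. For fixed $\epsilon>0$ and large $n$, a positive fraction of the entries can be made zero when $R\le(3-\epsilon)n$, but only $O_\epsilon(n^2)$ entries when $R\ge(3+\epsilon)n$. For every fixed order $d\ge3$ and fixed ratio $R/n\ge1$ we determine the growth exponent of the generic sparsest core. As a consequence, the worst case over order-$d$ tensors of rank at most $R$ is $\Theta(R^d)$ nonzero entries.
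\end{abstract}

\section{Introduction}

Multiway data are commonly summarized in one of two ways: as a short sum of rank-one terms, or as a core tensor together with a basis for each mode. The second summary is most useful when the core has few nonzero entries. For matrices the two summaries are equally economical, since a matrix of rank $R$ is equivalent to one with $R$ nonzero entries.

Zhou, Zhang and Feng~\cite{goo} treat the search for a core as a \emph{group orbit optimization} (GOO) problem. For a tensor $\T$ of order $d$, the sparsest core is given by
\begin{equation}\label{eq:goo}
\spr(\T)=\min_{G_1,\dots,G_d\in\mathfrak{SL}(n)}\|\T\times_1G_1\times_2\cdots\times_dG_d\|_0 .
\end{equation}
They observe that $\spr(\T)\ge\rank(\T)$. We study the opposite direction: \emph{does a tensor of low rank have a sparse core?}

A count of parameters suggests that it does. Take $d=3$ and let the rank $R$ be proportional to $n$. The tensor then depends on $O(n^2)$ parameters, so one may hope for a core with $O(n^2)$ entries. We show that for generic tensors the count is exactly right up to $R=3n/2$ and then fails. Past this point the core grows at a rate of order $n^2$ per rank-one term, although a term brings only $3n-2$ parameters. At $R=1.51n$ the core is already of cubic size in every basis. At $R=3.01n$ no basis produces more than $O(n^2)$ zeros. For higher orders there is a staircase of such thresholds, given in Theorem~\ref{thm:main} and Table~\ref{tab:stairs}.

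The parameter count sees only first derivatives of a family of sparse cores, but all higher derivatives must fit in the same support. We bound their span by moving the factor matrices to block diagonal position. There a torus symmetry splits the problem into pieces of bounded size, which are settled by an inequality for entrywise products of subspaces.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:prelim} prepares the tools on derivatives and on products of subspaces. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:examples} gives consequences and an example, including a comparison of special linear and orthogonal GOO. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation}\label{sec:notation}

Throughout, $d\ge3$ is fixed, $R\ge n$ and $[n]=\{1,\dots,n\}$. Implied constants depend only on $d$, unless a subscript shows otherwise. The field is $\C$ unless stated otherwise. The words open, closed and dense refer to the Zariski topology, and a property is \emph{generic} if it holds on a nonempty open set.

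\subsection{Factor matrix notation}

Let $\M=(\C^{n\times R})^d$. For $x=(A_1,\dots,A_d)\in\M$, let $a_{lr}$ be column $r$ of $A_l$ and put
\[
\Phi(x)=\sum_{r=1}^Ra_{1r}\otimes\cdots\otimes a_{dr}.
\]
For $\xi\in\M$ and a subspace $W\subseteq\M$, define $F_j$ and $E_j$ by
\[
\Phi(x+t\xi)=\sum_{j=0}^dt^jF_j(x;\xi),\qquad
E_j(x,W)=\operatorname{span}\{F_j(x;\xi):\xi\in W\}.
\]
Thus $F_j(x;\xi)$ is the sum of the values of $\Phi$ obtained by replacing exactly $j$ of the matrices of $x$ by the corresponding matrices of $\xi$. For $S\subseteq[n]^d$, we write $\C^S$ for the space of tensors supported in $S$.

\subsection{Group notation}

The group $\G=\mathfrak{GL}(n)^d$ acts on tensors mode by mode, and on $\M$ by $A_l\mapsto G_lA_l$. The map $\Phi$ is equivariant. Rescaling a row of $G_l$ does not change the support of a core, so (\ref{eq:goo}) is also the minimum over $\G$. Hence
\[
\{x:\spr(\Phi(x))\le s\}=\bigcup_{|S|\le s}\G\cdot\Phi^{-1}(\C^S).
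\]
These sets are constructible, so $\spr(\Phi(x))$ has a generic value. We denote it by $s_d(n,R)$.

\subsection{Subspace notation}

The \emph{weight} of a vector is its number of nonzero entries. The \emph{support} of a subspace $P\subseteq\C^q$ is the union of the supports of its vectors, and $P|_K$ is its projection to the coordinates in $K$. A \emph{first position} of $P$ is the index of the first nonzero entry of some vector in $P$. \emph{Last positions} are defined likewise. By row reduction, $P$ has exactly $\dim P$ positions of each kind. We write $P\odot Q$ for the span of the entrywise products $y\odot z$ with $y\in P$ and $z\in Q$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear normal forms}

\begin{definition}[Linear normal form]
Let $\HG$ be a connected algebraic subgroup of $\G$. A linear space $L$ of tensors is a \emph{linear normal form} for $\HG$ if $\HG\cdot\Phi^{-1}(L)$ is dense in $\M$.
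\end{definition}

In these terms, $s_d(n,R)$ is the least $|S|$ such that $\C^S$ is a linear normal form for $\G$. In this subsection $L$ is a linear normal form for $\HG$. We put $h=\dim\HG$, and write $\mathfrak hx$ for the tangent space at $x$ of the orbit $\HG x$.

\begin{lemma}[Transversal family]\label{lem:transversal}
There is a smooth locally closed subvariety $X\subseteq\Phi^{-1}(L)$ such that $\HG X$ is dense in $\M$ and, for every $x=(A_1,\dots,A_d)\in X$,
\begin{enumerate}
\item[(i)] $T_xX+\mathfrak hx=\M$;
\item[(ii)] all $n\times n$ minors of every $A_l$ are nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
For some irreducible component $X'$ of $\Phi^{-1}(L)$, the action map $\HG\times X'\to\M$ is dominant. In characteristic zero its differential is onto at a generic smooth point $(g,x)$. By equivariance this condition does not depend on $g$, and for $g=1$ it is (i). Condition (ii) defines a nonempty $\HG$-invariant open subset of $\M$, which therefore meets $X'$. Let $X$ be the nonempty open set of smooth points of $X'$ satisfying both conditions.
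\end{proof}

\begin{lemma}[Higher derivatives]\label{lem:taylor}
For $x\in X$ and $1\le j\le d-1$ there is a space $Y_j$ of tensors with
\[
E_j(x,T_xX)\subseteq L+Y_j,\qquad \dim Y_j\le\binom d{j-1}Rn^{j-1}.
\]
For $j=2$ we may also require $\dim Y_2\le h$.
\end{lemma}

\begin{proof}
Let $Y_j$ be spanned by the tensors obtained from one of the $R$ terms of $\Phi(x)$ by replacing $j-1$ of its factors with arbitrary vectors. It satisfies the dimension bound.

Choose a complement of $T_xX$ that lies in $\mathfrak hx$. Near $x$, the manifold $X$ is a graph over $T_xX$ with values in this complement. So for each $\xi\in T_xX$ it contains a holomorphic curve $x+t\xi+t^2\eta(t)$ with $\eta(t)\in\mathfrak hx$. The coefficient of $t^j$ in the image of this curve under $\Phi$ lies in $L$. Expand that coefficient multilinearly. Terms in which more than $j$ factors are perturbed do not contribute, those with exactly $j$ add up to $F_j(x;\xi)$, and the others lie in $Y_j$.

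For $j=2$ the other terms add up to $F_1(x;\eta(0))$. Hence $Y_2$ can be replaced by its subspace $E_1(x,\mathfrak hx)$, which has dimension at most $h$.
\end{proof}

Sparsity can increase in a limit, so we cannot bound it below by passing to a special tensor. The conclusion of Lemma~\ref{lem:taylor}, however, does survive specialization.

\begin{lemma}[Specialization]\label{lem:special}
Let $1\le j\le d-1$. For \emph{every} $x\in\M$ there is a subspace $W\subseteq\M$ of codimension $h$ with
\begin{equation}\label{eq:special}
\dim E_j(x,W)\le\dim L+\binom d{j-1}Rn^{j-1}.
\end{equation}
\end{lemma}

\begin{proof}
If $\xi^1,\xi^2,\dots$ is a basis of $W$, then $E_j(x,W)$ is spanned by the coefficients of the polynomial $z\mapsto F_j(x;\sum_az_a\xi^a)$. So (\ref{eq:special}) is an upper bound on the rank of a matrix. The pairs $(x,W)$ satisfying it form a closed $\HG$-invariant subset of the product of $\M$ with a Grassmannian. Since the Grassmannian is complete, the projection of this set to $\M$ is closed.

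The projection contains $X$. Indeed, $T_xX$ has codimension at most $h$ by Lemma~\ref{lem:transversal}, and Lemma~\ref{lem:taylor} applies to any $W\subseteq T_xX$. Hence the projection contains the dense set $\HG X$ and equals $\M$.
\end{proof}

\subsection{Products of subspaces}

For $P\subseteq\C^q$ let $\operatorname{St}(P)=\{z\in\C^q:z\odot P\subseteq P\}$. Mirandola and Z\'emor \cite[Lemma~2.7 and Theorem~3.3]{mz} prove the following over any field. The algebra $\operatorname{St}(P)$ is spanned by the indicator vectors of the parts of a partition of $[q]$, and for nonzero subspaces $P,Q$,
\begin{equation}\label{eq:kneser}
\dim(P\odot Q)\ge\dim P+\dim Q-\dim\operatorname{St}(P\odot Q).
\end{equation}
The next lemma is a form of the product Singleton bound of Randriambololona~\cite{ran}. Following~\cite{mz}, we derive it from (\ref{eq:kneser}).

\begin{lemma}[Product Singleton bound]\label{lem:singleton}
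Let $Q_1,\dots,Q_{d-1}$ be subspaces with the same nonempty support $K$. Suppose that every nonzero vector of $\Pi=Q_1\odot\cdots\odot Q_{d-1}$ has weight greater than $k$, where $k\ge d$. Then $|K|\ge k+1$ and
\[
\sum_a\dim Q_a\le|K|-k+d-2 .
\]
\end{lemma}

\begin{proof}
Work in $\C^K$. The space $\Pi$ has support $K$, so it is nonzero and $|K|\ge k+1$. Let $u=\dim\operatorname{St}(\Pi)\ge1$. The stabilizer of each partial product lies in $\operatorname{St}(\Pi)$. Applying (\ref{eq:kneser}) $d-2$ times gives $\dim\Pi\ge\sum_a\dim Q_a-(d-2)u$.

Also, $\Pi$ is the direct sum of $u$ nonzero spaces supported on the parts of a partition of $K$. Deleting $k$ coordinates of a part is injective on the corresponding space, so $\dim\Pi\le|K|-uk$. Hence $\sum_a\dim Q_a\le|K|-u(k-d+2)\le|K|-k+d-2$.
\end{proof}

Now let $B_1,\dots,B_d\in\C^{k\times q}$ have columns $b_{lr}$. Given subspaces $P_l\subseteq\C^q$ and a nonempty set $J\subsetneq[d]$, let $\rho_J$ be the dimension of the image of $\bigodot_{l\in J}P_l$ under the map
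\begin{equation}\label{eq:rho}
z\longmapsto\sum_{r=1}^qz_r\bigotimes_{l\notin J}b_{lr}.
\end{equation}

\begin{lemma}[Local inequality]\label{lem:local}
Let $d\le k<2d$ and $k\le q\le(d-1)k$, and let $B_1,\dots,B_d$ be generic. Then for all subspaces $P_1,\dots,P_d\subseteq\C^q$ and all $1\le j\le d-1$,
\[
\sum_{|J|=j}\rho_J\ \ge\ \gamma_j\Big(\sum_{l=1}^d\dim P_l-(j-1)q\Big),
\]
where $\gamma_j=1$ for $j\le d-2$ and $\gamma_{d-1}=1/(4d^2)$.
\end{lemma}

\begin{proof}
First let $j\le d-2$. Since $q\le k^2$ and rank-one tensors span the tensor space, the $q$ generic rank-one tensors in (\ref{eq:rho}) are independent. So $\rho_J=\dim\bigodot_{l\in J}P_l$. A common first position of the $P_l$, $l\in J$, is a first position of their product. If $r$ is a first position of exactly $u_r$ of the $d$ spaces, then
\[
\sum_{|J|=j}\rho_J\ge\sum_r\binom{u_r}j\ge\sum_r(u_r-j+1)=\sum_l\dim P_l-(j-1)q.
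\]

Next let $j=d-1$. The right side of the claim is at most $2q/(4d^2)\le1$. We may therefore assume that every $\rho_J$ vanishes, and must show
\begin{equation}\label{eq:localgoal}
\sum_l\dim P_l\le(d-2)q.
\end{equation}
Let $K_l$ be the intersection of the supports of the $P_a$ with $a\ne l$. The product of these $d-1$ spaces lies in $\ker B_l$. Any $k$ columns of $B_l$ are independent, so nonzero vectors of this kernel have weight greater than $k$. If $K_l\ne\emptyset$, Lemma~\ref{lem:singleton} gives
\begin{equation}\label{eq:Kl}
|K_l|\ge k+1,\qquad\sum_{a\ne l}\dim P_a|_{K_l}\le|K_l|-k+d-2 .
\end{equation}
We bound $\dim P_a$ by the sum of the dimensions of its projections to the parts of a partition of $[q]$.

Suppose that no coordinate lies in all $d$ supports. Then the $K_l$ are disjoint and $P_l|_{K_l}=0$. By (\ref{eq:Kl}), the part $K_l$ contributes at most $|K_l|$ to the left side of (\ref{eq:localgoal}). Every other coordinate lies in at most $d-2$ supports and contributes at most $d-2$. This proves (\ref{eq:localgoal}).

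Otherwise every $K_l$ is nonempty. A coordinate outside $K_l$ lies in the support of at most $d-2$ of the $P_a$ with $a\neq l$. Using both parts of (\ref{eq:Kl}), we get
\[
\sum_{a\ne l}\dim P_a\le|K_l|-k+d-2+(d-2)(q-|K_l|)\le(d-2)(q-k)+1 .
\]
Summing over $l$ gives
\[
(d-1)\sum_a\dim P_a\le(d-1)(d-2)q-\big[(d-2)(dk-q)-d\big].
\]
The bracket is nonnegative because $dk-q\ge k\ge d$. Again (\ref{eq:localgoal}) follows.
\end{proof}

\section{Sparsest Cores under the Special Linear Group}\label{sec:main}

\subsection{The staircase}

\begin{theorem}[Size of the generic sparsest core]\label{thm:main}
Let $d\ge3$ and $R\ge n>d$. Write $s=s_d(n,R)$ and $m_j=(d-j+1)R-dn$.
\begin{enumerate}
\item[(i)] If $R\le\frac{dn}{d-1}$, then $s=R+d(n-1)(R-n)$.
\item[(ii)] If $1\le j\le d-2$ and $\frac{dn}{d-j+1}\le R\le\frac{dn}{d-j}$, then $s=m_jn^j+O(n^j)$.
\item[(iii)] If $\frac{dn}2<R\le(d+1)n$, then $s=\Theta\big((2R-dn)\,n^{d-1}\big)$.
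\item[(iv)] If $R\le dn$, then $n^d-s\ge(n-\lceil R/d\rceil)^d$.
\item[(v)] If $\epsilon>0$ and $R\ge(d+\epsilon)n$, then $n^d-s=O_\epsilon(Rn^{d-2})$. For $d=3$ we have $n^3-s=\Theta_\epsilon(n^2)$, uniformly in such $R$.
\end{enumerate}
\end{theorem}

The upper bounds on $s$ and part (i) are proved in Section~\ref{sub:upper}. The lower bounds in (ii) and (iii) are proved in Section~\ref{sub:lower}, and part (v) in Section~\ref{sub:zeros}.

For $d=3$, parts (iii) and (v) give $s=\Theta(n^2\min\{n,2R-3n\})$ for all $R>3n/2$. For any $d\ge3$ and fixed real $\tau\ge1$, the theorem gives
\[
s_d(n,\lfloor\tau n\rfloor)=\Theta_\tau(n^e),\qquad e=\min\big\{d,\ 1+\lceil d(1-1/\tau)\rceil\big\}.
\]

\begin{table}[ht]\centering\small
\caption{Ranges of $\tau=R/n$ for each growth rate of $s_d(n,R)$}\label{tab:stairs}
\begin{tabular}{cccccc}
\toprule
Order & $n^2$ & $n^3$ & $n^4$ & $n^5$ & $(1-o(1))n^d$\\
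\midrule
3 & $(1,3/2]$ & $(3/2,\infty)$ & & & $(3,\infty)$\\
4 & $(1,4/3]$ & $(4/3,2]$ & $(2,\infty)$ & & $(4,\infty)$\\
5 & $(1,5/4]$ & $(5/4,5/3]$ & $(5/3,5/2]$ & $(5/2,\infty)$ & $(5,\infty)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The same statements hold for almost all real factor matrices under real changes of basis. Almost every real point is generic, restricting to real bases cannot lower the minimum, and the constructions below are real on real input.
\end{remark}

\subsection{Constructing sparse cores}\label{sub:upper}

In each mode, $n$ of the $R$ factors can be turned into coordinate vectors. We spread the remaining factors evenly among the rank-one terms.

\begin{algorithm}\label{alg}
The input is a generic $x=(A_1,\dots,A_d)$.
\begin{enumerate}
\item[Step 1] For $l\in[d]$, let $C_l\subseteq[R]$ consist of the residues modulo $R$ of the integers $(l-1)(R-n)+1,\dots,l(R-n)$.
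\item[Step 2] Let $G_l$ be the inverse of the matrix formed by the $n$ columns of $A_l$ outside $C_l$. Output $\Phi(G_1A_1,\dots,G_dA_d)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Size of the output]\label{lem:upper}
If $1\le j\le d-1$ and $\frac{dn}{d-j+1}\le R\le\frac{dn}{d-j}$, then the output has at most $m_jn^j+(R-m_j)n^{j-1}$ nonzero entries.
\end{lemma}

\begin{proof}
We have $d(R-n)=(j-1)R+m_j$ and $0\le m_j\le R$. So $m_j$ indices $r$ lie in exactly $j$ of the sets $C_l$, and the others lie in $j-1$. The factor $G_la_{lr}$ is a coordinate vector unless $r\in C_l$.
\end{proof}

This gives the upper bounds in (i) and (ii), and in (iii) when $R\le dn$. For $R>dn$ the trivial bound $s\le n^d$ suffices.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Split $[R]$ into $d$ parts of size at most $k=\lceil R/d\rceil\le n$. Choose $G_l$ to map the columns of $A_l$ in the $l$-th part into the span of the first $k$ coordinate vectors. Then every rank-one term vanishes at all positions whose indices all exceed $k$.
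\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Here the parameter count is enough. In the stated range,
\[
\dim\Phi(\M)=R(dn-d+1).
\]
For $d=3$ this follows from Lickteig's theorem~\cite{lickteig} that the dimension is $\min\{R(3n-2),n^3\}$ when $n\ne3$. For $d\ge4$ we have $dn\ge2R+d-1$. Under this condition, if any $n$ columns of each $A_l$ are independent, the decomposition of $\Phi(x)$ is unique up to order and scaling~\cite{sb}. So the generic fiber of $\Phi$ has dimension $R(d-1)$, as required.

If $\C^S$ is a linear normal form for $\G$, the closure of $\G\cdot\C^S$ contains $\Phi(\M)$. Diagonal matrices preserve $\C^S$, so $\dim(\G\cdot\C^S)\le|S|+dn(n-1)$. Hence $|S|\ge R+d(n-1)(R-n)$, which matches Lemma~\ref{lem:upper} for $j=1$.
\end{proof}

\subsection{Lower bound by block diagonal specialization}\label{sub:lower}

The next bound applies to all linear normal forms, whether or not they are spanned by coordinates, and to all connected subgroups.

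\begin{theorem}[Dimension of a linear normal form]\label{thm:linear}
Let $n\ge d$, and let $R'$ be an integer with $n\le R'\le\min\{R,(d-1)n\}$. Let $L$ be a linear normal form for a connected algebraic subgroup of $\G$ of dimension $h$. Then for $1\le j\le d-1$,
\[
\dim L\ \ge\ c_j\,n^{j-1}\big((d-j+1)nR'-h\big)-O(Rn^{j-1}),
\]
where $c_j=1$ for $j\le d-2$ and $c_{d-1}=1/(4d^3)$.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of the point.}
Write $n=\sum_\beta k_\beta$ and $R'=\sum_\beta q_\beta$, with $d\le k_\beta<2d$ and $k_\beta\le q_\beta\le(d-1)k_\beta$. Let $\M'=(\C^{n\times R'})^d$, viewed as a subspace of $\M$ by appending zero columns. Take $x\in\M'$ in which each $A_l$ is block diagonal, with generic blocks of sizes $k_\beta\times q_\beta$. Apply Lemma~\ref{lem:special} at $x$ and intersect the resulting space with $\M'$. We obtain $W\subseteq\M'$ with
\begin{equation}\label{eq:W}
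\dim W\ge dnR'-h,\qquad\dim E_j(x,W)\le\dim L+\binom d{j-1}Rn^{j-1}.
\end{equation}

\emph{Step 2: splitting $W$.}
Consider the torus of arrays $t=(t_{l\beta})$ of nonzero scalars with $\prod_lt_{l\beta}=1$ for every $\beta$. Let it act on $\M'$ by multiplying the block of the $l$-th matrix in row block $\alpha$ and column block $\beta$ by $t_{l\alpha}/t_{l\beta}$. It fixes $x$. The column scalings cancel in $\Phi$, and the row scalings act as an element of $\G$. Hence $\dim E_j(x,tW)=\dim E_j(x,W)$.

The subspaces of dimension $\dim W$ that satisfy (\ref{eq:W}) thus form a nonempty closed torus-invariant subset of a Grassmannian. By Borel's theorem, a connected solvable group acting on a nonempty complete variety has a fixed point \cite[Theorem~10.4]{borel}. We may therefore assume that $W$ is invariant.

Since $d\ge3$, the $2d$ characters $t_l^{\pm1}$ of the torus $\{t_1\cdots t_d=1\}$ are distinct and nontrivial. Hence so are the characters $t_{l\alpha}/t_{l\beta}$ with $\alpha\ne\beta$. It follows that
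\[
W=W_0\oplus\bigoplus_{l}\bigoplus_{\alpha\ne\beta}W_{l\alpha\beta},
\]
where $W_{l\alpha\beta}$ is supported in block $(\alpha,\beta)$ of the $l$-th matrix, and $W_0$ is supported in the diagonal blocks. In particular $\dim W_0\le2d^2R'$.

Let $i$ be a row index in block $\alpha\ne\beta$. Define $P_{li\beta}\subseteq\C^{q_\beta}$ as the set of $i$-th rows of those elements of $W_{l\alpha\beta}$ whose earlier rows vanish. For $i$ in block $\beta$ put $P_{li\beta}=0$. Then
\begin{equation}\label{eq:total}
\sum_{l,i,\beta}\dim P_{li\beta}=\dim W-\dim W_0\ge dnR'-h-2d^2R'.
\end{equation}

\emph{Step 3: independent tensors in $E_j(x,W)$.}
Fix $\beta$, a set $J\subseteq[d]$ of size $j$, and row blocks $\alpha_l\ne\beta$ for $l\in J$. For $\xi_l\in W_{l\alpha_l\beta}$, the tensor $F_j(x;\sum_{l\in J}\xi_l)$ equals
\begin{equation}\label{eq:piece}
\sum_{r\text{ in block }\beta}\ \bigotimes_{l\in J}(\text{column }r\text{ of }\xi_l)\otimes\bigotimes_{l\notin J}a_{lr},
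\end{equation}
with each factor placed in its own mode. It is supported in the box whose block index is $\alpha_l$ in mode $l\in J$ and $\beta$ in the other modes.

For $\mathbf i=(i_l)_{l\in J}$, let $\rho(\beta,J,\mathbf i)$ be the number $\rho_J$ defined by (\ref{eq:rho}) for the $\beta$-th diagonal blocks of $x$ and the spaces $P_{li_l\beta}$. Suppose each $i_l$ lies in block $\alpha_l$, and let $\xi_l$ range over the elements whose rows before $i_l$ vanish. The slice of (\ref{eq:piece}) with indices $\mathbf i'$ in the modes $J$ is zero unless $i'_l\ge i_l$ for all $l\in J$. The slices at $\mathbf i'=\mathbf i$ span a space of dimension $\rho(\beta,J,\mathbf i)$. By triangularity in the lexicographic order, the tensors (\ref{eq:piece}) span a space of dimension at least $\sum_{\mathbf i}\rho(\beta,J,\mathbf i)$, where each $i_l$ runs over block $\alpha_l$.

Keep only the choices in which the $\alpha_l$ are pairwise distinct. Only $O(n^{j-1})$ tuples $\mathbf i$ have two indices in one block, and $\rho(\beta,J,\mathbf i)\le q_\beta$. So the discarded terms add up to $O(Rn^{j-1})$.

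If $j\le d-2$, the box now determines $\beta$, $J$ and the $\alpha_l$, because $\beta$ is its only repeated block index. If $j=d-1$, a box arises from at most $d$ choices. Distinct boxes are disjoint. With $\kappa=1$ in the first case and $\kappa=d$ in the second, we obtain
\begin{equation}\label{eq:boxes}
\kappa\dim E_j(x,W)\ge\sum_\beta\sum_{|J|=j}\sum_{\mathbf i\in[n]^J}\rho(\beta,J,\mathbf i)-O(Rn^{j-1}).
\end{equation}

\emph{Step 4: averaging.}
For each $\beta$ and each $(i_1,\dots,i_d)\in[n]^d$, apply Lemma~\ref{lem:local} to $P_{1i_1\beta},\dots,P_{di_d\beta}$. Add these inequalities and divide by $n^{d-j}$. This shows that the triple sum in (\ref{eq:boxes}) is at least
\[
\gamma_j\,n^{j-1}\Big(\sum_{l,i,\beta}\dim P_{li\beta}-(j-1)nR'\Big).
\]
Now (\ref{eq:W}) and (\ref{eq:total}) give the theorem with $c_j=\gamma_j/\kappa$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(ii) and (iii)]
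Apply Theorem~\ref{thm:linear} with $h=dn^2$ and $R'=\min\{R,(d-1)n\}$. In (ii) we have $R\le dn/2$, so $R'=R$ and $s\ge m_jn^j-O(n^j)$.

In (iii) put $m=2R-dn$, so that $1\le m\le(d+2)n$. Then
\[
2R'-dn=\min\{m,(d-2)n\}\ge m/5 .
\]
The choices $j=d-1$ and $j=d-2$ give, respectively,
\[
s\ge\frac{m\,n^{d-1}}{20d^3}-O(n^{d-1}),\qquad s\ge\frac d2\,n^{d-1}-O(n^{d-2}).
\]
The second inequality and $s\ge1$ show that $n^{d-1}=O(s)$. Substituting this in the first gives $mn^{d-1}=O(s)$.
\end{proof}

\subsection{Cores with few zeros}\label{sub:zeros}

So far we have used only the codimension of $T_xX$. For part (v) we also use that its projection to \emph{every} set of rows has small codimension.

Let $R\ge(d+\epsilon)n$, where we may assume $\epsilon\le1$, and put $\delta=\epsilon/d$. Let $\C^S$ be a linear normal form for $\G$ with $|S|=s$, and let $Z=[n]^d\setminus S$. Fix $x\in X$ as in Lemma~\ref{lem:transversal}, and put $W=T_xX$.

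The rows of the $d$ factor matrices are indexed by $V=[d]\times[n]$. We write $\xi_v\in\C^R$ for row $v$ of $\xi\in\M$, and identify a position $(i_1,\dots,i_d)$ with the set of rows $\{(l,i_l):l\in[d]\}$. For $I\subseteq V$ and $v\notin I$, let
\[
P(v\mid I)=\{\xi_v:\ \xi\in W,\ \xi_u=0\text{ for all }u\in I\}\subseteq\C^R .
\]
We call $v$ \emph{bad} for $I$ if $\codim P(v\mid I)>(1+\delta)n$.

Put $p=\delta/(8d^2)$. A \emph{random subset} of a set contains each element independently with probability $p$. The next proof borrows the ordering argument used for contention resolution schemes in~\cite{cvz}.

\begin{lemma}[Ordering the rows]\label{lem:order}
There is a total order on $V$ with the following property. For a random subset $I\subseteq V$, each $v\in V$ is bad for $I_{<v}=\{u\in I:u<v\}$ with probability at most $1/(4d^2)$.
\end{lemma}

\begin{proof}
Let $f(I)$ be the codimension of the projection of $W$ to the rows in $I$. Each row of a tangent vector to the orbit $\G x$ lies in the row space of the corresponding $A_l$. So Lemma~\ref{lem:transversal}(i) gives $0\le f(I)\le n|I|$. Also
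\[
\codim P(v\mid I)=f(I\cup\{v\})-f(I),
\]
and $P(v\mid I)$ shrinks as $I$ grows. Let $D$ be the set of rows that are bad for $I$. Adding them to $I$ one at a time gives
\[
(1+\delta)n|D|\le f(I\cup D)\le n(|I|+|D|).
\]
Hence $|D|\le|I|/\delta$.

Let $U\subseteq V$ be nonempty and let $I$ be a random subset of $U$. Then
\[
(1-p)\sum_{v\in U}\Pr[v\text{ is bad for }I\setminus\{v\}]=\mathbb E|D\cap U|\le p|U|/\delta .
\]
So for some $v\in U$ the probability is at most $2p/\delta=1/(4d^2)$. Starting from $U=V$, place such a $v$ last and repeat with $U\setminus\{v\}$.
\end{proof}

For $I\subseteq V$, let $I'$ consist of those $v\in I$ that are not bad for $I_{<v}$.

\begin{lemma}[Zeros among good rows]\label{lem:good}
For every $I\subseteq V$, at most $\dim Y_{d-1}$ positions of $Z$ are contained in $I'$, where $Y_{d-1}$ is the space from Lemma~\ref{lem:taylor}.
\end{lemma}

\begin{proof}
Suppose not. Then some nonzero linear functional $\lambda$, supported on these positions, annihilates $Y_{d-1}$. It also annihilates $\C^S$, and hence $E_{d-1}(x,W)$. For $\xi^1,\dots,\xi^{d-1}\in W$, apply $\lambda$ to the coefficient of $z_1\cdots z_{d-1}$ in $F_{d-1}(x;\sum_az_a\xi^a)$. This gives
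\begin{equation}\label{eq:polar}
\sum_{(u_1,\dots,u_d)}\lambda_{\{u_1,\dots,u_d\}}\sum_{r=1}^R\big(\xi^1_{u_1}\odot\cdots\odot\xi^{d-1}_{u_{d-1}}\odot x_{u_d}\big)_r=0,
\end{equation}
where the outer sum runs over all orderings of the positions in the support of $\lambda$.

List the rows of each such position in decreasing order, and let $v_1>\dots>v_d$ be the lexicographically largest list. For $a<d$ put $P_a=P(v_a\mid I_{<v_a})$. Given $y_a\in P_a$, choose $\xi^a\in W$ that vanishes on $I_{<v_a}$ and has $\xi^a_{v_a}=y_a$.

A nonzero term in (\ref{eq:polar}) has $u_a\ge v_a$ for all $a<d$. Then the $a$-th largest row of its position is at least $v_a$, and by maximality the $d-1$ largest rows are $v_1,\dots,v_{d-1}$. This forces $u_1=v_1$, then $u_2=v_2$, and so on. Therefore
\begin{equation}\label{eq:w}
\sum_r(y_1\odot\cdots\odot y_{d-1}\odot w)_r=0\quad\text{for all }y_a\in P_a,
\end{equation}
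where $w=\sum_u\lambda_{\{v_1,\dots,v_{d-1},u\}}\,x_u$.

The vector $w$ is a nontrivial combination of the rows of a single matrix $A_l$. By Lemma~\ref{lem:transversal}(ii), its weight is at least $R-n+1$. On the other hand,
\[
\sum_{a<d}\codim P_a\le(d-1)(1+\delta)n\le R-n .
\]
So some $r$ with $w_r\ne0$ is a first position of $P_1$ and a last position of each of $P_2,\dots,P_{d-1}$. The product of the corresponding vectors $y_a$ has support exactly $\{r\}$. This contradicts (\ref{eq:w}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(v)]
Let $I$ be a random subset of $V$. On average it contains $p^d|Z|$ positions of $Z$. We estimate how many are lost in passing to $I'$.

Let $z_v$ be the number of positions of $Z$ that contain $v$, and let $N_v$ be the number of these whose other rows all lie in $I$. A position containing $v$ shares a further row with at most $dn^{d-2}$ positions containing $v$, itself included. Hence
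\[
\mathbb EN_v^2\le(p^{d-1}z_v)^2+dn^{d-2}z_v\le\big(p^{d-1}z_v+dp^{1-d}n^{d-2}\big)^2 .
\]
The number $N_v$ and the event that $v$ is bad for $I_{<v}$ depend only on $I\setminus\{v\}$. By Lemma~\ref{lem:order} and the Cauchy--Schwarz inequality, the expected loss is at most
\[
\sum_{v\in V}\frac p{2d}\sqrt{\mathbb EN_v^2}\le\frac12p^d|Z|+\frac d2p^{2-d}n^{d-1}.
\]
Here we used $\sum_vz_v=d|Z|$ and $|V|=dn$. Lemma~\ref{lem:good} now gives
\[
\frac12p^d|Z|\le\dim Y_{d-1}+\frac d2p^{2-d}n^{d-1}.
\]
By Lemma~\ref{lem:taylor}, $\dim Y_{d-1}=O(Rn^{d-2})$, and for $d=3$ we may take $\dim Y_2\le3n^2$. This proves the upper bounds on $|Z|=n^d-s$. Finally, diagonalizing one matrix slice always produces at least $n^2-n$ zeros.
\end{proof}

\section{Consequences and Examples}\label{sec:examples}

The first consequence measures how far the inequality $\spr(\T)\ge\rank(\T)$ can be from equality.

\begin{corollary}[Largest gap between rank and sparsity]
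For fixed $d\ge3$, the maximum of $\spr(\T)$ over all $n$ and all $\T\in(\C^n)^{\otimes d}$ of rank at most $R$ is $\Theta(R^d)$.
\end{corollary}

\begin{proof}
In each mode the factors span a space of dimension at most $R$, so $\spr(\T)\le R^d$. For large $R$, take $n=\lfloor R/d\rfloor$ in Theorem~\ref{thm:main}(iii).
\end{proof}

Restricting (\ref{eq:goo}) to real orthogonal matrices gives the strong orthogonal rank~\cite{kolda,goo}. A $2\times2\times2$ experiment in~\cite{goo} finds a core with two entries under special linear groups and three under orthogonal groups. For large tensors the difference is much greater.

\begin{corollary}[Special linear versus orthogonal GOO]
For almost all real $n\times n$ matrices $A_1,A_2,A_3$, the tensor $\T=\Phi(A_1,A_2,A_3)$ has $\spr(\T)=n$, while its strong orthogonal rank is at least $n^3/216-O(n^2)$.
\end{corollary}

\begin{proof}
The matrices $A_l^{-1}$ give a core with $n$ entries, and the unfoldings of $\T$ have rank $n$. So $\spr(\T)=n$.

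Let $\HG=\mathfrak{SO}(n,\C)^3$, so that $h\le3n^2/2$. If $\C^S$ is not a linear normal form for $\HG$, then the real points of $\HG\cdot\Phi^{-1}(\C^S)$ form a null set. Changing the sign of a row does not affect supports. Hence, outside a null set, the support $S$ of any orthogonal core of $\T$ gives a linear normal form for $\HG$. Theorem~\ref{thm:linear} with $j=2$ and $R=R'=n$ yields $|S|\ge n(2n^2-h)/108-O(n^2)$.
\end{proof}

\begin{example}[An optimal core at the first threshold]
Let $d=3$, $n=4$ and $R=6$. Algorithm~\ref{alg} uses $C_1=\{1,2\}$, $C_2=\{3,4\}$ and $C_3=\{5,6\}$. It returns a core of the form
\begin{multline*}
a\otimes e_1\otimes e_1+a'\otimes e_2\otimes e_2+e_1\otimes b\otimes e_3\\
+e_2\otimes b'\otimes e_4+e_3\otimes e_3\otimes c+e_4\otimes e_4\otimes c'.
\end{multline*}
The core occupies six disjoint fibers, or $24$ of the $64$ positions. By Theorem~\ref{thm:main}(i), no change of bases does better on generic input.
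\end{example}

\section{Related work}\label{sec:related}

Creating zeros in a core by nonsingular transformations is studied in psychometrics under the name of simplicity. For example, Rocci and ten Berge~\cite{rocci} treat generic arrays of particular formats. Carteret, Higuchi and Sudbery~\cite{chs} give a normal form with a prescribed pattern of zeros under unitary groups. These works do not impose a low rank. Hood and Schein~\cite{hs} fit Tucker models with a bounded number of nonzero core entries.

Free tensors are those that have, in some bases, a support in which any two positions differ in at least two indices. In order three they have cores with at most $n^2$ entries. Conner et al.~\cite{conner} compute the dimension of this class, van den Berg et al.~\cite{nonfree} construct explicit tensors outside it, and Ribot~\cite{ribot} studies its orthogonal counterpart.

We know of two earlier ways to bound $\spr(\T)$ from below, apart from the rank itself. One is the parameter count used for Theorem~\ref{thm:main}(i), and the other is to add up the ranks of the slices. For $d=3$ and $R=O(n)$, neither can give more than $O(n^2)$. We are not aware of an earlier superquadratic bound in this range, or of an earlier statement of the thresholds.

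Several of our tools come from elsewhere. The spaces $E_j$ are a version of the fundamental forms of projective differential geometry~\cite{gh}. Borel's fixed point theorem was applied to border rank by Landsberg and Micha{\l}ek~\cite{lm}; we apply it to the tangent space of a normal form. Lemma~\ref{lem:singleton} comes from coding theory~\cite{ran,mz}, and the ordering in Lemma~\ref{lem:order} from submodular optimization~\cite{cvz}. The last step of Lemma~\ref{lem:good} is a case of Tao's lemma on the slice rank of diagonal tensors~\cite{tao}.

\section{Conclusion}\label{sec:conclusion}

We have determined how the sparsest core of a generic $n\times\dots\times n$ tensor grows when its rank $R\ge n$ is proportional to $n$. Choosing the bases among the factors, as in Algorithm~\ref{alg}, is exactly optimal on the first step of the staircase and optimal up to a constant factor on the later steps. In order three, the core changes from quadratic to cubic size at $R/n=3/2$, and the attainable fraction of zeros tends to zero beyond $R/n=3$.

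Some finer questions remain. We have not found the constant in Theorem~\ref{thm:main}(iii), or the number of attainable zeros when $R=dn+o(n)$. For $d\ge4$, part (v) gives no information once $R$ is of order $n^2$. Our lower bounds concern generic factors, and it would be interesting to have explicit tensors with small integer factors that attain them.

\end{document}
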